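# Four is the critical dimension for concept cells built on uncoupled, narrowly tuned Hebbian neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept cell can represent a continuum of stimuli only while the neurons feeding it stay spread over that continuum. We study identical, uncoupled, noise-free neurons that follow a thresholded Oja rule at a constant rate. They receive a common stream of independent samples from a smooth positive density on a closed connected analytic manifold of dimension $d$. For each fixed learning rate and sufficiently narrow tuning, we prove that all neurons merge if $d\le4$. If $d\ge5$ and the rate is below an explicit bound, they never merge, and a large stratum detects a fixed fraction of the stimuli on long-run average. The critical dimension does not depend on the shape of the manifold, the density, or the number of synapses.

---

No face is seen twice in the same way. Pose, lighting and expression vary continuously, so the stimuli belonging to one concept form a manifold. A *concept cell* (CC) responds to widely different instances of its concept [1]. A theory of CCs therefore involves two dimensions: the number $n$ of synapses of a neuron, and the number $d$ of independent ways in which a concept varies.

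Calvo Tapia, Tyukin and Makarov [2], building on [3], studied the first one. In their model, Hebbian neurons of a "selective" stratum become tuned to single stimuli, and a "concept" stratum pools their responses. There are no connections within a stratum. Their analysis treats finitely many stimuli, although their motivating example, a musical note with arbitrary phase, is a continuum. On a continuum learning never ends, because each new stimulus displaces the neurons that detect it. Since all neurons receive the same stimuli, they may gradually become copies of each other. The model then needs some mechanism that keeps them apart.

Linear Oja neurons with a common input all learn the same principal component [4]. The usual remedy is competition [5]. It is used in rigorous theories of concept learning [6,7] and in models of drifting receptive fields [8]. Another remedy is to give different neurons different inputs [9].

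The closest mathematical results concern isotropic Brownian flows. Le Jan [10] and Baxendale and Harris [11] found that the top Lyapunov exponent of a potential flow in $\mathbb R^d$ has the sign of $d-4$, and Raimond treated spheres [12]. Baxendale and Stroock related this exponent to the motion of pairs of points [13]. On the circle, synchronization by random maps goes back to Antonov [14]. The Brownian results suggest the number four, but they concern infinitesimal steps. A neuron takes finite steps, samples a curved manifold unevenly, and its weights do not stay on that manifold.

In this letter, we show that the threshold between four and five dimensions survives all these effects. Above it, the stimuli alone can keep the neurons apart. Below it, no number of neurons is sufficient.

Let a concept be a compact connected real-analytic submanifold $\Omega$ of the unit sphere in $\mathbb R^n$, without boundary and of dimension $d\ge1$. Stimuli $x_1,x_2,\dots$ are drawn independently from a smooth positive density $p$ on $\Omega$. The selective stratum has $m$ neurons with unit weight vectors $w_1,\dots,w_m$. Initially, these are arbitrary distinct points of $\Omega$, so each neuron starts aligned with a stimulus, as in the learned state of [2].

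Each stimulus $x$ is presented to all neurons for a time $\tau$, during which

$$
\dot w=h\!\left(1-\frac{\|w-x\|^2}{r^2}\right)\big(x-\langle w,x\rangle w\big). \tag{1}
$$

The function $h$ vanishes on $(-\infty,0]$ and is $C^2$ on $[0,1]$, with $0<h'\le1$ there. Thus $r$ is the radius of the receptive field and $\tau$ is the learning rate per stimulus. We write $w_j(t)$ for the weights after $t$ stimuli. For small $r$, stimuli from a disjoint concept never activate these neurons, so concepts can be treated one at a time.

The rule of [2] is $\dot w=\alpha H(v-\theta)(\beta^2x-vw)$, with $v=\langle w,x\rangle$ and $H(u)=\max\{0,u\}$. On its invariant sphere $\|w\|=\beta$, it reduces to (1) with

$$
h=H,\qquad r^2=2(1-\theta/\beta),\qquad \tau=\alpha\beta(\beta-\theta)\Delta t,
$$

where $\Delta t$ is the duration of a stimulus. The order parameter chosen in [2] gives $\theta/\beta\to1$ as $n$ grows, which is narrow tuning.

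To quantify the performance of the stratum, we use the ratio of detected stimuli and time averages:

$$
\mathcal R(t)=\int_\Omega \mathbf 1\Big\{\min_j\|w_j(t)-x\|<r\Big\}\,p(x)\,dx,\qquad
\mathsf A_T[X]=\frac1T\sum_{t<T}\mathbb E\,X(t). \tag{2}
$$

One neuron detects a fraction of order $r^d$. Hence the best possible order of $\mathcal R$ is $\min\{1,mr^d\}$.

We now introduce the number that decides the outcome. As $r\to0$, the quantity $q=\|w-x\|^2/r^2$ obeys $\dot q=-2q\,h(1-q)$. Let $\gamma_0$ be the time-$\tau$ map of this equation, and for $0<q<1$ put

$$
b(q)=\sqrt{\frac{\gamma_0(q)}q},\qquad \rho(q)=\frac{h(1-\gamma_0(q))}{h(1-q)}. \tag{3}
$$

A stimulus scales a small cloud of neurons by $b\rho$ along the direction to the stimulus and by $b$ across it. With $\xi$ uniform in the unit ball of $\mathbb R^d$ and $q=\|\xi\|^2$, the mean logarithmic stretching is

$$
\Lambda=\mathbb E\left[\ln b+\frac12\ln\!\left(1+(\rho^2-1)\frac{\xi_1^2}{\|\xi\|^2}\right)\right]. \tag{4}
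$$

It depends on $d$, $h$ and $\tau$ only.

**Theorem 1 (critical dimension).** *If $d\le4$, then $\Lambda<0$ for every admissible $h$ and every $\tau>0$. If $d\ge5$, then $\Lambda>0$ whenever*

$$
d\ge1+3e^{2\tau}. \tag{5}
$$

*For fixed $d$ and $h$, $\Lambda<0$ for all sufficiently large $\tau$.*

**Theorem 2 (selective stratum).** *Let $\Lambda\ne0$. There are $r_0,c,C>0$, depending only on $\Omega,p,h,\tau$, such that the following holds for all $r<r_0$ and all $m$.*

*(a) If $\Lambda<0$, then almost surely all distances $\|w_i(t)-w_j(t)\|$ tend to zero exponentially, and*

$$
\limsup_{t\to\infty}\mathcal R(t)\le Cr^d .
$$

*(b) If $\Lambda>0$, then almost surely no distance between two different neurons tends to zero. For $i\ne j$,*

$$
\limsup_{T\to\infty}\mathsf A_T\big[\mathbf 1\{\|w_i-w_j\|\le2r\}\big]\le Cr^d, \tag{6}
$$

*and*

$$
\liminf_{T\to\infty}\mathsf A_T[\mathcal R]\ge c\min\{1,mr^d\}. \tag{7}
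$$

In case (a), the whole stratum ends up performing like one neuron. In case (b), receptive fields overlap no more often than independently placed ones would, up to a constant factor. The stratum then attains the best possible order of performance without lateral connections.

The main difficulty is that a difference of weights normal to $\Omega$ always shrinks. We therefore follow the difference of the two *tuning curves*. On the scale $r$ it is close to a polynomial of bounded degree, and learning acts on it by random linear operators. We show that every nonzero polynomial grows at the mean rate $\Lambda$.

Let us now consider the concept stratum. A cell that fires whenever one of the $m$ neurons fires detects exactly the fraction $\mathcal R$ of the concept. Complete invariance can be obtained if firing has a lower threshold than plasticity. Fix a firing radius $R$ with $0<2R<\operatorname{diam}\Omega$, keep the rule (1), and let the outputs be

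$$
y_j=H\big(\langle w_j,x\rangle-1+R^2/2\big). \tag{8}
$$

Consider the cell that fires when $\sum_jy_j>R^2/4$. We call it *exact* at time $t$ if it fires to every stimulus in $\Omega$ and to no unit stimulus at distance $2R$ or more from $\Omega$.

**Theorem 3 (concept cells, with separate firing and plasticity thresholds).**

*(a) If $\Lambda<0$ and $r<r_0$, then for every $m$, almost surely and for all large $t$, the outputs (8) all vanish on some nonempty open subset of $\Omega$. No readout of these outputs can distinguish such stimuli from stimuli far from the concept.*

*(b) If $\Lambda>0$, there are $c,C>0$, now also depending on $R$, such that for every $m$,*

$$
\limsup_{r\to0}\ \limsup_{T\to\infty}\ \mathsf A_T\big[\mathbf 1\{\text{the cell is not exact}\}\big]\le Ce^{-cm}. \tag{9}
$$

*In the same iterated limit, the time-averaged law of $(w_1,\dots,w_m)$ tends weakly to $\mu^{\otimes m}$, where*

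$$
\mu(dx)\propto p(x)^\nu dx,\qquad \nu=\frac{2\,\mathbb E[(1-b)q]}{\mathbb E[(1-b)^2q]}-1 . \tag{10}
$$

Thus, neurons with identical dynamics and identical inputs become statistically independent. Each of them wanders over the whole concept, while the CC stays invariant with fixed synapses.

To illustrate the result, take the sound waves of [2] with $k$ partials. Let their amplitudes be fixed, their frequencies distinct and below the Nyquist frequency, and their phases independent and uniform. For $n\ge2k$, the normalized waves form an analytic torus with $d=k$. Under unending plasticity and narrow tuning, the representation of a pure tone degenerates, and so does that of a note with up to four partials. With five partials it persists for every $\tau\le\frac12\ln\frac43$. This does not contradict the simulation in [2], which used 48 fixed waves.

In conclusion, a lasting CC in this model needs: a) a concept with at least five degrees of freedom; b) a moderate learning rate, for which (5) is sufficient; c) enough selective neurons. Additional synapses or neurons cannot compensate for a failure of a).

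The results have limits. The bound $r_0$ depends on $\tau$ and on the concept, and the case $\Lambda=0$ is not covered. We do not estimate the waiting time before merging, and the weights of the CC are prescribed rather than learned. We do not know whether $\mathcal R$ approaches one as $m\to\infty$ when firing and plasticity share a threshold.

---

# Supplemental material

Weights stay in the linear span of $\Omega$, so we assume that this span is $\mathbb R^n$. The radius $r$ is always small enough. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ do not depend on $r$, $m$ or the weights. A superscript $+$ marks a value after one stimulus.

For a function $F$ of the weights, put

$$
\mathcal GF=r^{-d}\,\mathbb E[F^+-F],
$$

where the expectation is over the next stimulus. If $F$ is bounded above and integrable at each time, telescoping gives

$$
\limsup_{T\to\infty}\mathsf A_T[\mathcal GF]\le0. \tag{S}
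$$

## Appendix A: Sign of the exponent $\Lambda$

### 1. An exact identity

The derivative of a one-dimensional flow is the ratio of the final and initial velocities. Hence

$$
\gamma_0'=b^2\rho,\qquad 2q\,b'/b=\rho-1 . \tag{A1}
$$

Integrating along a trajectory gives $\ln b=-\int_0^\tau h(1-q)\,du$ and $\ln\rho=\int_0^\tau2q\,h'(1-q)\,du$. Thus, for $0<q<1$,

$$
e^{-\tau}\le b<1,\qquad 1<\rho<e^{2\tau}. \tag{A2}
$$

We extend $b$ continuously by $b=1$ for $q\ge1$.

The distribution function of $q=\|\xi\|^2$ is $q^{d/2}$. Integration by parts and (A1) yield

$$
\mathbb E\ln b=-\int_0^1q^{d/2}\,\frac{b'}b\,dq=-\frac1d\,\mathbb E[\rho-1].
$$

The variable $U=\xi_1^2/\|\xi\|^2$ is independent of $q$. Therefore

$$
\Lambda=\mathbb E\left[\Psi_d(\rho)-\frac{\rho-1}d\right],\qquad
\Psi_d(\rho)=\tfrac12\,\mathbb E_U\ln\big(1+(\rho^2-1)U\big). \tag{A3}
$$

### 2. Proof of Theorem 1

We have $\Psi_d(1)=0$ and $\mathbb EU=1/d$. Differentiation gives

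$$
d\,\Psi_d'(\rho)=\mathbb E\,\frac{\rho}{1+(\rho^2-1)U^*}, \tag{A4}
$$

where $U^*$ is the size-biased version of $U$. Its law is that of $\chi_3^2/(\chi_3^2+\chi^2_{d-1})$, with independent chi-squared variables and $\chi_0^2=0$. So $U^*$ decreases stochastically with $d$, and for $\rho>1$ the expression (A4) increases with $d$.

For $d=4$, $U^*$ has the semicircle density $\frac8\pi\sqrt{u(1-u)}$, for which $\mathbb E(1+zU^*)^{-1}=4/(1+\sqrt{1+z})^2$. Thus, for $d\le4$ and $\rho>1$,

$$
d\,\Psi_d'(\rho)\le\frac{4\rho}{(1+\rho)^2}<1 .
$$

By (A3), $\Lambda<0$.

For any $d$, Jensen's inequality and $\mathbb EU^*=3/(d+2)$ give

$$
d\,\Psi_d'(\rho)\ge\frac{\rho}{1+3(\rho^2-1)/(d+2)} .
$$

The right side exceeds $1$ for $1<\rho<(d-1)/3$. By (A2) and (A3), condition (5) implies $\Lambda>0$.

Finally, $\Psi_d(\rho)\le\ln\rho\le\ln[h(1)/h(1-q)]$. This bound is integrable and independent of $\tau$. On the other hand, $\mathbb E\ln b\to-\infty$ as $\tau\to\infty$, by monotone convergence. Hence $\Lambda\to-\infty$. ∎

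## Appendix B: Response of one neuron to one stimulus

### 1. Exact update

The vector field in (1) preserves the unit sphere and has a Lipschitz constant bounded uniformly in $r$. Hence one stimulus changes the distance between two neurons by at most a constant factor, in either direction. In particular, distinct neurons remain distinct. A neuron moves along a great circle towards $x$, by a distance less than $r$.

Put $Q_w(y)=\|w-y\|^2/r^2$, $q=Q_w(x)$ and $v=\langle w,x\rangle=1-r^2q/2$. From (1),

$$
\dot q=-(1+v)\,q\,h(1-q),\qquad \frac d{du}(w-vx)=-v\,h(1-q)\,(w-vx).
$$

So $q^+=\gamma(q)$, and $w-vx$ is multiplied by $B(q)=\exp(-\int_0^\tau vh\,du)$. For $q\ge1$ we have $\gamma(q)=q$ and $B=1$. In $C^1[0,1]$, the functions $\gamma$ and $B$ differ from $\gamma_0$ and $b$ by $O(r^2)$. They are uniformly Lipschitz, and $B,\gamma'\ge c$.

It follows that

$$
w^+=x+B\,(w-x)+\tfrac{r^2}2(Bq-\gamma)\,x, \tag{B1}
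$$

and, for every unit vector $y$,

$$
Q_{w^+}(y)=\gamma\langle x,y\rangle+Q_x(y)+B\big[Q_w(y)-Q_x(y)-q\langle x,y\rangle\big]. \tag{B2}
$$

### 2. Weights stay near the concept

Let $\pi$ be the nearest-point projection onto $\Omega$, and let $z(w)=w-\pi(w)$. Both are smooth near $\Omega$.

For $q<1$, put $I=\int_0^\tau h\,du$. Then $1-B\ge cI$ and $0\le q-\gamma\le2I$, so $|Bq-\gamma|\le C(1-B)$. Since $z(x)=0$, linear interpolation gives

$$
z\big(x+B(w-x)\big)=Bz(w)+O\big((1-B)r^2\big).
$$

By (B1), there is a constant $A$ such that $\|z(w^+)\|\le B\|z(w)\|+(1-B)Ar^2$. Hence all weights stay in the compact set

$$
\mathcal T=\{w:\ \|w\|=1,\ \operatorname{dist}(w,\Omega)\le Ar^2\}.
$$

### 3. Local coordinates and moments

Let $w\in\mathcal T$ and $a=\pi(w)$. Denote by $P_a$ the orthogonal projector onto $T_a\Omega$, which we identify with $\mathbb R^d$ by an orthonormal frame. Put $\psi(\xi)=\exp_a(r\xi)$. Only stimuli $x=\psi(\xi)$ with $\|\xi\|\le2$ can activate the neuron.

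For bounded $\xi$ we have $Q_w(\psi(\xi))=\|\xi\|^2+O(r^2)$, because $z(w)$ is normal and of order $r^2$. The law of the stimulus in these coordinates is

$$
r^d\big[p(a)+r\langle\nabla p(a),\xi\rangle+O(r^2)\big]\,d\xi . \tag{B3}
$$

With $b=b(\|\xi\|^2)$, Eq. (B1) gives

$$
w^+-w=r(1-b)\xi+O(r^2),\qquad \pi(w^+)=\psi\big((1-b)\xi\big)+O(r^3). \tag{B4}
$$

For the second relation, note that $P_aw=0$ and $P_ax=r\xi+O(r^3)$, so $P_aw^+=r(1-b)\xi+O(r^3)$. Also $P_az(w^+)=O(r^3)$, since $z(w^+)$ is of order $r^2$ and is normal at a point within $O(r)$ of $a$.

Put

$$
c_1=\frac1d\int_{\|\xi\|<1}(1-b)\|\xi\|^2d\xi,\qquad c_2=\frac1{2d}\int_{\|\xi\|<1}(1-b)^2\|\xi\|^2d\xi .
$$

By (B3), (B4) and symmetry, the increment $\delta=(w^+-w)/r$ satisfies

$$
r^{-d}\,\mathbb E\,\delta=O(r),\qquad r^{-d}\,\mathbb E\,\delta\delta^{\mathsf T}=2c_2\,p(a)P_a+O(r). \tag{B5}
$$

Similarly, for a smooth function $F$ on $\Omega$,

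$$
\mathcal G(F\circ\pi)=r^2\mathcal AF(a)+O_F(r^3),\qquad \mathcal AF=c_1\langle\nabla p,\nabla F\rangle+c_2\,p\,\Delta_\Omega F . \tag{B6}
$$

## Appendix C: Dynamics of two close neurons

Let $w\ne w'$ lie in $\mathcal T$. Put $D=\|w'-w\|$ and $s=D/r$.

### 1. Difference of tuning curves

Define $f(y)=Q_{w'}(y)-Q_w(y)=-2r^{-2}\langle w'-w,y\rangle$.

Consider the pairs $(a,e)$, with $a\in\Omega$ and $\|e\|=1$, for which the $k$-jet of $\langle e,\cdot\rangle|_\Omega$ vanishes at $a$. They form compact sets that decrease with $k$. The intersection of these sets is empty, because $\Omega$ is analytic, connected, and spans $\mathbb R^n$. So one of them is empty. We fix such a $k\ge1$. By compactness, the $k$-jets are bounded away from zero.

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $\mathbb R^d$, with the supremum norm on the unit ball. Let $\hat f\in\mathcal P_k$ be the Taylor polynomial of $f\circ\psi$ at $0$. Then

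$$
c\,r^{k-2}D\le\|\hat f\|\le Cr^{-2}D . \tag{C1}
$$

The Taylor remainder is $O(r^{k-1}D)$. Hence, on every fixed ball,

$$
f\circ\psi=\hat f+O(r)\|\hat f\| . \tag{C2}
$$

In particular, the supremum of $|f\circ\psi|$ on any fixed ball is comparable to $\|\hat f\|$.

Put $q'=Q_{w'}(x)$, so that $q'-q=f(x)$. Let $[\gamma]$ and $[B]$ be the difference quotients between $q$ and $q'$, or right derivatives if $q=q'$. Subtracting two copies of (B2), we get

$$
f^+(y)=B(q)f(y)+f(x)\Big\{\big([\gamma]-B(q)\big)\langle x,y\rangle+[B]\big(Q_{w'}(y)-Q_x(y)-q'\langle x,y\rangle\big)\Big\}. \tag{C3}
$$

Suppose that $s\le1$ and that at least one neuron is activated. For $y$ within $O(r)$ of $w$, the expression in braces is bounded. Moreover, $f^+(x)=[\gamma]f(x)$, and $[\gamma],B\ge c$. So (C3) bounds $f^+$ in terms of $f$ and also $f$ in terms of $f^+$. With (C2), this gives

$$
c\le\|\hat f^+\|/\|\hat f\|\le C\qquad(s\le1). \tag{C4}
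$$

Now let $r\to0$, $s\to0$ and $\hat f/\|\hat f\|\to g$. Fix $x=\psi(\xi)$ with $0<\|\xi\|<1$, and let $y=\psi(\eta)$. By (A1), the expression in braces tends to

$$
b^2\rho-b+b(\rho-1)\frac{\langle\xi,\eta-\xi\rangle}{\|\xi\|^2}.
$$

We carry the frame to $\pi(w^+)$ by parallel transport. By (B4), the new coordinate $\zeta$ satisfies $\eta=\zeta+(1-b)\xi+o(1)$. Using (C2) for both $f$ and $f^+$, we find $\hat f^+/\|\hat f\|\to L_\xi g$, where

$$
(L_\xi g)(\zeta)=b\left[g\big(\zeta+(1-b)\xi\big)-(1-b)g(\xi)+(\rho-1)\,g(\xi)\frac{\langle\xi,\zeta\rangle}{\|\xi\|^2}\right]. \tag{C5}
$$

### 2. Growth of polynomials

Let $\mathcal L\subset\mathcal P_k$ be the space of homogeneous linear functions. The operator $L_\xi$ preserves the flag $\mathcal L\subset\mathcal P_1\subset\dots\subset\mathcal P_k$. Its diagonal blocks are

- $b\,[I+(\rho-1)\xi\xi^{\mathsf T}/\|\xi\|^2]$ on $\mathcal L$;
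- $b^2$ on $\mathcal P_1/\mathcal L$;
- $bI$ on $\mathcal P_i/\mathcal P_{i-1}$ for $i\ge2$.

By (A1), $\rho-1=O(\|\xi\|^2)$. Together with (A2), this shows that $L_\xi$ and $L_\xi^{-1}$ are uniformly bounded.

Let $\xi_1,\xi_2,\dots$ now denote independent uniform points of the unit ball, and put $S_N=L_{\xi_N}\cdots L_{\xi_1}$. We use one published result [14]: for i.i.d. invertible block-triangular matrices that are bounded together with their inverses, the top Lyapunov exponent is the largest of the top exponents of the diagonal blocks. The idea of considering the subspace $\mathcal F$ below is also from [14].

**Lemma 1.** *As $N\to\infty$, $N^{-1}\mathbb E\ln\|S_Ng\|\to\Lambda$ uniformly over $g\in\mathcal P_k$ with $\|g\|=1$.*

*Proof.* For a unit $g\in\mathcal L$, isotropy makes $\ln\|S_Ng\|$ a sum of i.i.d. terms with mean $\Lambda$. The other blocks have exponents $\mathbb E\ln b$ and $2\mathbb E\ln b$, both less than $\Lambda$. Thus $N^{-1}\mathbb E\ln\|S_N\|\to\Lambda$, which gives the upper bound.

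For the lower bound, consider the subspace

$$
\mathcal F=\Big\{g:\ \limsup_N N^{-1}\ln\|S_Ng\|<\Lambda\ \text{almost surely}\Big\}.
$$

We have $\mathcal F\cap\mathcal L=\{0\}$. By Fubini's theorem, $L_\xi\mathcal F\subset\mathcal F$ for almost every $\xi$. By continuity, this holds whenever $0<\|\xi\|<1$. We claim that $\mathcal F=\{0\}$.

Presenting the same stimulus twice corresponds to $L_{b\xi}L_\xi$. Substitution shows that this product again has the form (C5), with the two values of $b$ multiplied and the two values of $\rho$ multiplied. Under indefinite repetition, the product of the $b$'s tends to $0$, and that of the $\rho$'s tends to $\rho_\infty=h(1)/h(1-\|\xi\|^2)$. Dropping the scalar prefactor, we conclude that for $g\in\mathcal F$,

$$
g_\xi(\zeta):=g(\zeta+\xi)-g(\xi)+(\rho_\infty-1)\,g(\xi)\frac{\langle\xi,\zeta\rangle}{\|\xi\|^2}\quad\text{belongs to }\mathcal F .
$$

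Let $\xi$ tend to a unit vector $e$. Then $\rho_\infty\to\infty$, and $g_\xi/\rho_\infty\to g(e)\langle e,\cdot\rangle$. This limit lies in $\mathcal F\cap\mathcal L$, so $g(e)=0$. Thus every member of $\mathcal F$ vanishes on the unit sphere.

In particular, $g_\xi(e)+g_\xi(-e)=0$, that is,

$$
g(\xi+e)+g(\xi-e)-2g(\xi)=0 .
$$

This is a polynomial identity in $\xi$, valid for every unit $e$. So $g$ is affine on every line, and hence affine. Since it vanishes on the unit sphere, $g=0$. The claim follows.

Suppose now that the lower bound fails by a fixed amount along unit vectors $g_N$. Average the laws of $S_ig_N/\|S_ig_N\|$ over $i<N$ and take a weak limit. The chain on the unit sphere of $\mathcal P_k$ is Feller, so the limit is a stationary law. Under it, the mean of $\ln\|L_\xi g\|$ is less than $\Lambda$. The same holds for some ergodic component. Birkhoff's theorem then provides a unit vector in $\mathcal F$, a contradiction. ∎

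### 3. A Lyapunov function

Assume $\Lambda\ne0$. Fix $N$ for which the error in Lemma 1 is at most $|\Lambda|/2$. Put

$$
\mathcal W(g)=\frac1N\sum_{i=0}^{N-1}\mathbb E\ln\|S_ig\|,\qquad W(w,w')=\mathcal W(\hat f).
$$

The function $\mathcal W$ is continuous on $\mathcal P_k\setminus\{0\}$. It is invariant under orthogonal changes of coordinates, so $W$ does not depend on the frame. The difference $\mathcal W(g)-\ln\|g\|$ is bounded and homogeneous of degree zero. Finally, by telescoping,

$$
\big|\mathbb E\,\mathcal W(L_\xi g)-\mathcal W(g)-\Lambda\big|\le|\Lambda|/2 . \tag{C6}
$$

**Lemma 2.** *There are $\varepsilon\in(0,1)$ and $\kappa,c>0$ such that, for small $r$ and $0<s\le\varepsilon$,*

$$
\operatorname{sgn}(\Lambda)\,\mathcal GW\ge c,\qquad
\mathbb E\,e^{-\kappa\operatorname{sgn}(\Lambda)(W^+-W)}\le1-cr^d . \tag{C7}
$$

*Proof.* By (C4), $|W^+-W|\le C$. Take any sequence of pairs with $r\to0$ and $s\to0$. Along a subsequence, $\pi(w)\to a$ and $\hat f/\|\hat f\|\to g$.

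Only stimuli $\psi(\xi)$ with $\|\xi\|\le3$ can activate either neuron. For fixed $\|\xi\|>1$, eventually neither is activated. For $0<\|\xi\|<1$, the limit (C5) applies. By (B3) and dominated convergence,

$$
\mathcal GW\to p(a)\int_{\|\xi\|<1}\big[\mathcal W(L_\xi g)-\mathcal W(g)\big]\,d\xi .
$$

By (C6), this limit has the sign of $\Lambda$ and is bounded away from zero uniformly in $a$ and $g$. This proves the first inequality.

The second follows from $e^{-u}\le1-u+u^2$ for $|u|\le1$, the bound $\mathbb P(W^+\ne W)\le Cr^d$, and a small choice of $\kappa$. ∎

## Appendix D: Merging of neurons for $\Lambda<0$

Fix a small $r$. In this appendix, constants may depend on $r$, except in the final bound on $\mathcal R$.

By (C1), $e^W$ is comparable to $D$. By (C7), the process $(1-cr^d)^{-t}e^{\kappa W(t)}$, stopped when $s>\varepsilon$, is a nonnegative supermartingale. The maximal inequality provides $D_0>0$ such that a pair starting with $D<D_0$ is never stopped with probability at least $1/2$. On that event the supermartingale converges almost surely, so $D(t)\to0$ exponentially.

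Next, every pair in $\mathcal T^2$ can be brought to $D<D_0$. Repeating a stimulus $x$ drives every weight with $\|w-x\|<r$ to $x$ and leaves all other weights fixed. Choose points $a_0=\pi(w),a_1,\dots,a_J=\pi(w')$ in $\Omega$ with consecutive distances below $r/2$. Let $i$ be the first index with $\|a_i-w'\|<r$. Present $a_0,\dots,a_{i-1}$ in turn, each often enough to bring $w$ within $r/2$ of it. During this time $w'$ does not move. Repeating $a_i$ then attracts both neurons.

The update is continuous and $p>0$. Therefore all pairs near a given one reach $D<D_0$ with probability bounded below. Since $\mathcal T^2$ is compact, the probability of exponential merging is bounded below uniformly over initial pairs. By the Markov property and Lévy's zero–one law, it equals one.

This applies to each of the finitely many pairs. Eventually all receptive fields lie in one ball of radius $2r$, so $\mathcal R\le Cr^d$. This proves Theorem 2(a).

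For Theorem 3(a), take two points of $\Omega$ at distance greater than $2R$. At every large $t$, at least one of them is farther than $R$ from all weights. The outputs (8) vanish in a neighborhood of that point. ∎

## Appendix E: Separation of neurons for $\Lambda>0$

By Theorem 1, $d\ge5$. One stimulus changes $s$ by at most $2$, and changes it at all with probability at most $Cr^d$. For bounded $s$ we have $(w'-w)/r=\sigma+O(r)$ with $\sigma\in T_a\Omega$. Consequently, for bounded $\xi$,

$$
Q_{w'}(\psi(\xi))=\|\xi-\sigma\|^2+O(r),\qquad\|\sigma\|=s+O(r). \tag{E1}
$$

### 1. Short distances

For fixed $r$, the function $e^{-\kappa W}$ is bounded away from zero on $\{0<s\le\varepsilon\}$. By (C7), the probability of staying in this set for $t$ steps tends to zero. So the set is left almost surely after every visit, and merging has probability zero.

Decrease $\varepsilon$ so that $s\le\varepsilon$ implies $s^+\le1$, and put $\widetilde W=W\mathbf 1\{s\le1\}$. For fixed $r$, this function is bounded above.

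By (E1) and (C2), $\|\hat f\|=s^2+2s+O(r)$ for bounded $s$. Also $s^+\ge cs$. Hence $\widetilde W$ and $\widetilde W^+$ are bounded uniformly in $r$ when $\varepsilon<s\le3$. Both vanish when $s>3$. With (C7), we get

$$
\mathcal G\widetilde W\ge c\,\mathbf 1\{s\le\varepsilon\}-C\,\mathbf 1\{\varepsilon<s\le3\}. \tag{E2}
$$

### 2. Long distances

We use a perturbed Newtonian potential,

$$
G(s)=s^{2-d}\big(1-s^{-1/2}+(rs)^{1/2}\big).
$$

Since $rs\le2$, its $j$-th derivative is $O(s^{2-d-j})$ for $s\ge1$.

For $s\ge4$, the two neurons are never activated together. The unit vector $(w'-w)/D$ lies within $O(rs)$ of the tangent spaces at both $a=\pi(w)$ and $a'=\pi(w')$. Taylor's formula and (B5) give

$$
\mathcal GG=c_2\big(p(a)+p(a')\big)\left[G''+\frac{d-1}sG'\right]+O\big((rs+s^{-1})s^{-d}\big).
$$

Direct calculation yields

$$
G''+\frac{d-1}sG'=-\frac{s^{-d}}2\Big[(d-\tfrac32)s^{-1/2}+(d-\tfrac52)(rs)^{1/2}\Big].
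$$

These two negative terms dominate the error when $s$ exceeds a constant $s_0\ge4$ and $rs$ is below a small constant. When $rs$ is above that constant, $s^{-d}\le Cr^d$. Therefore

$$
\mathcal GG\le Cr^d\qquad(s\ge s_0). \tag{E3}
$$

### 3. Intermediate distances

Let $\varepsilon\le s\le s_0+6$. Consider the stimuli $\psi(\xi)$ with $\xi$ within $\varepsilon/4$ of $-(1-\varepsilon/2)\sigma/\|\sigma\|$. Their probability is at least $cr^d$. By (E1), they activate $w$ but not $w'$. By (B4), they increase $s$ by at least $c$.

For $\varphi(s)=\exp(M\max\{s,\varepsilon\})$, it follows that $\mathcal G\varphi\ge\varphi\,(ce^{cM}-C)$ on this range. We fix $M$ so large that

$$
\mathcal G\varphi\ge\mathbf 1\{s\ge\varepsilon\}\qquad(0<s\le s_0+6). \tag{E4}
$$

For $s<\varepsilon$ this holds because $\varphi$ is at its minimum there.

On $[s_0,s_0+10]$ we have $G'\le-c$. Put $K=G(s_0+4)-\lambda\varphi$. For a small $\lambda>0$, independent of $r$,

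$$
K\le G\ \text{ on }[s_0,s_0+4],\qquad K\ge G\ \text{ on }[s_0+6,s_0+10].
$$

Define the bounded function

$$
V=\begin{cases}K,&s\le s_0+4,\\ \min\{K,G\},&s_0+4<s<s_0+6,\\ G,&s\ge s_0+6.\end{cases}
$$

Then $V\le K$ for $s\le s_0+10$ and $V\le G$ for $s\ge s_0$. Since $|s^+-s|\le2$, one of the following holds at every state:

- $s\le s_0+6$ and $V=K$, so that $\mathcal GV\le\mathcal GK$;
- $s\ge s_0+4$ and $V=G$, so that $\mathcal GV\le\mathcal GG$.

By (E3) and (E4),

$$
\mathcal GV\le-\lambda\,\mathbf 1\{\varepsilon\le s\le3\}+Cr^d . \tag{E5}
$$

### 4. Ratio of detected stimuli

Applying (S) to $-V$ gives $\limsup_T\mathsf A_T[\mathbf 1\{\varepsilon\le s\le3\}]\le Cr^d$. Applying it to $\widetilde W$ and using (E2) gives the same bound for $\{s\le\varepsilon\}$. This proves (6).

Let $Y(x)$ be the number of neurons with $\|w_j-x\|<r$. Since all weights lie in $\mathcal T$,

$$
\int Yp\,dx\ge c\,mr^d,\qquad
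\int Y^2p\,dx\le Cr^d\Big(m+\sum_{i\ne j}\mathbf 1\{\|w_i-w_j\|\le2r\}\Big).
$$

Apply the Cauchy–Schwarz inequality jointly over $x$, time and the stimulus history. With (6), it gives

$$
\liminf_T\mathsf A_T[\mathcal R]\ge\frac{c\,m^2r^{2d}}{mr^d+m^2r^{2d}}\ge\frac c2\min\{1,mr^d\}.
$$

This completes the proof of Theorem 2(b). ∎

## Appendix F: Independence of neurons and exact concept cells

The exponent in (10) is $\nu=c_1/c_2-1$. Hence the operator in (B6) can be written as

$$
\mathcal AF=c_2\,p^{-\nu}\operatorname{div}\big(p^{\nu+1}\nabla F\big).
$$

It is elliptic, nonpositive and self-adjoint in $L^2(\mu)$, and its kernel consists of the constants. Its eigenfunctions are smooth, and their span is dense in $C(\Omega)$.

Fix $m$ and eigenfunctions with $\mathcal AF_j=-\lambda_jF_j$. Put $F=\prod_jF_j(\pi(w_j))$. In this paragraph, constants depend on $F$. Expand $F^+-F$ in the increments of the factors. A term with two or more increments is $O(r^2)$, and it vanishes unless the same stimulus activates two neurons. So (B6) gives

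$$
r^{-2}\mathcal GF=-\Big(\sum_j\lambda_j\Big)F+O(r)+O\Big(\sum_{i<j}\mathbf 1\{\|w_i-w_j\|\le2r\}\Big).
$$

Since $F$ is bounded, $\mathsf A_T[\mathcal GF]\to0$. If some $F_j$ is not constant, then $\sum_j\lambda_j>0$, and (6) yields $\limsup_T|\mathsf A_T[F]|=O(r)$. Such products also have zero integral under $\mu^{\otimes m}$.

By density, for every continuous $F$ on $\Omega^m$,

$$
\lim_{r\to0}\ \limsup_{T\to\infty}\left|\mathsf A_T\big[F(\pi(w_1),\dots,\pi(w_m))\big]-\int F\,d\mu^{\otimes m}\right|=0 . \tag{F1}
$$

As $\|w_j-\pi(w_j)\|\le Ar^2$, this is the stated convergence to $\mu^{\otimes m}$.

Finally, cover $\Omega$ by finitely many open balls of radius $R/5$ centered on $\Omega$. Suppose that each ball contains some $\pi(w_j)$. For small $r$, every $x\in\Omega$ is then within $R/2$ of a weight, whose output satisfies

$$
y_j=\frac{R^2-\|w_j-x\|^2}2\ge\frac{3R^2}8 .
$$

So the cell fires to $x$. A stimulus at distance at least $2R$ from $\Omega$ evokes no output, because all weights lie in $\mathcal T$. Hence the cell is exact.

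The configurations that leave some ball empty form a closed subset of $\Omega^m$. Its $\mu^{\otimes m}$-measure is at most $Ce^{-cm}$, since $\mu$ has a positive density. Approximating its indicator from above by continuous functions and using (F1), we obtain (9). ∎
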